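\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Group Symmetry and the Sample Complexity of non-Gaussian Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covariance matrix that is invariant under a group of orthogonal transformations is usually estimated by replicating each measurement along its orbit. The resulting gain has been studied mainly for Gaussian and elliptical data. In this paper we determine it for general distributions. Suppose that an irreducible representation of dimension $d$ occurs with multiplicity $m$, and that the one-dimensional marginals have tails $\exp(-t^\alpha)$. A replicated Gaussian measurement is worth $d$ independent ones. We prove that in the worst case it is worth $\min(m,d)^{2-2/\alpha}$ if $1\le\alpha\le2$, and only one if $\alpha\le1$. More precisely, we find the minimax relative spectral error, up to constant factors, for every compact group, sample size, confidence level and fraction of outliers. We also show that log-concave distributions, despite their exponential tails, keep the full Gaussian gain once the sample size exceeds a power of the logarithm of the dimension. The main tool is a new concentration inequality for positive semidefinite matrices, in which the logarithm of the dimension is an additive term instead of a factor.
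\end{abstract}

\section{Introduction}
Estimating a $p\times p$ covariance matrix in the spectral norm takes about $p$ measurements, which is more than many applications can supply. Symmetry is a standard remedy. If the covariance is invariant under a group of orthogonal matrices, each measurement can be replaced by its whole orbit. Soloveychik and Wiesel \cite{sw} proved that such constraints are geodesically convex, and used this replication to bring them into non-Gaussian estimators. The replicas are of course dependent. The basic statistical question is how many independent measurements they are worth.

For Gaussian data the answer comes from representation theory \cite{andersson,sc}. The part of a measurement that belongs to an irreducible representation of dimension $d$ and multiplicity $m$ is an $m\times d$ array with independent columns, so about $m/d$ measurements suffice for it. In elliptical models the columns are coupled only through a common scale. Tyler's estimator \cite{tyler} removes this scale. It attains the Gaussian rate without constraints \cite{lr}, and its symmetric version is analyzed in \cite{stw}. For other distributions the columns are merely uncorrelated. Upper bounds for sub-Gaussian data in terms of the largest multiplicity appear in \cite{thornton}, and the matrix Bernstein inequality \cite{tropp} leads to $(1+m/d)\log m$ measurements. To our knowledge, the minimax rate for a general group has not been determined in any class defined by a tail condition.

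Without symmetry the non-Gaussian theory is well developed. The rate $\sqrt{p/n}$ holds for log-concave laws \cite{alpt}. It also holds under weak moment conditions when the norms of the measurements are controlled \cite{tikhomirov}, and robust estimators attain it with the optimal dependence on confidence and outliers \cite{az,or}. The barrier method of \cite{bss} was brought to this problem in \cite{sv} and extended to matrix-valued measurements in \cite{youssef}, whose general bound asks for $n\gtrsim m$ whatever their rank. The lesson of these works is that the tails do not affect the number of measurements needed.

Our main result shows that with symmetry they do. For tails $\exp(-t^\alpha)$, the number of measurements that is necessary and sufficient for a small constant relative error is of order
\begin{equation}\label{N}
N=\max_j\frac{m_j}{\min(m_j,d_j)^{1-\theta}}+\log\Big(e\sum_jm_j\Big),
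\qquad \theta=\min\Big(1,\frac2\alpha-1\Big),
\end{equation}
where $d_j$ and $m_j$ are the dimensions and multiplicities of the irreducible representations. Thus the gain saturates at $d_j=m_j$, shrinks by a power as the tails grow, and vanishes at exponential tails. For the same group, the requirement can range from a constant for Gaussian data to $\sqrt p$ for exponential tails. We also find the exact order of the effect of outliers, which symmetry can reduce. Finally, we prove that log-concave data behave like Gaussian data, although their tails alone would allow no gain. This extends the theorem of \cite{alpt} to all symmetry groups, at the cost of an additive polylogarithmic term in the sample size.

The rest of the paper proceeds as follows. We begin with the concentration inequality. Then we state and prove the main result and work out several symmetry classes. We close with two cases in which the plain replicated sample covariance is optimal.

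\section{Matrix Concentration}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a random scalar or matrix, $\|A\|_q=(\E\|A\|^q)^{1/q}$. The $\eps_i$ are independent random signs, and $\lambda^+$ is the positive part of the largest eigenvalue. The symbols $\lesssim$, $\asymp$, $C$ and $c$ involve constants that depend only on the parameters $\gamma$, $\alpha$ and $L$ introduced below, and never on the group or the dimensions.

We consider random matrices that become smaller when they are compressed to a smaller subspace.

\begin{definition}
Fix $0<\gamma\le1$. A random positive semidefinite $m\times m$ matrix $Y$ has compression constant $N_q$ if every orthogonal projection $\Pi$, of any rank $s$, satisfies
\begin{equation}\label{comp}
\|\Pi Y\Pi\|_q\le N_q\Big[\Big(\frac sm\Big)^\gamma+\frac1{\log(em)}\Big].
\end{equation}
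\end{definition}

Following \cite{bss,sv}, we track the top of the spectrum of a sum by a potential. Inverse powers, as in \cite{alo}, suit the first term in (\ref{comp}). The exponential, as in \cite{tropp}, suits the second. We join the two.

Fix $a\ge2$ and $h>0$, and put $D(x)=h+\max(-x,0)$. Let $f$ be the $C^2$ function with
\[
f(x)=(1-x/h)^{-a}\ \text{ for }x\le0,\qquad f''=(a+1)f'/D\ \text{ on }\R .
\]
Then $f$, $f'$ and $f''$ are positive and increasing, and $f(x)\ge e^{ax/h}$ for $x\ge0$. Let $y_l=2^lh$, let $\Pi_l(S)$ be the spectral projection of a symmetric matrix $S$ on $[-y_l,\infty)$, and define
\[
\Psi(S,Y)=\sum_{l\ge0}\frac{\|\Pi_l(S)\,Y\,\Pi_l(S)\|}{y_l}.
\]

\begin{lemma}\label{step}
If $Y\succeq0$ and $\Psi=\Psi(S,Y)\le1/(16(a+2))$, then for $\eps=\pm1$
\[
\tr f(S+\eps Y)\le\tr f(S)+\big(\eps+24(a+2)\Psi\big)\tr\big(f'(S)Y\big).
\]
\end{lemma}
\begin{proof}
Let $S'=S+\tau Y$ with $|\tau|\le1$. Write $W=Y^{1/2}$, $\Pi_l=\Pi_l(S)$ and $\Pi'_l=\Pi_l(S')$. We first compare these projections, using the classical solution of the Sylvester equation \cite[Ch.~VII]{bhatia}.

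Put $P=I-\Pi_{l+1}$. The matrix $e^{xS}P\Pi'_le^{-xS'}$ tends to zero as $x\to\infty$. Integrating its derivative gives
\[
P\Pi'_l=\tau\int_0^\infty e^{xS}PY\Pi'_le^{-xS'}dx .
\]
Here $\|\Pi'_le^{-xS'}\|\le e^{xy_l}$ and $0\preceq e^{xS}P\preceq\sum_{j\ge l+2}e^{-xy_{j-1}}\Pi_j$. Since $\|W\Pi_jW\|=\|\Pi_jY\Pi_j\|$, we get
\[
\|WP\Pi'_l\|\le\sum_{j\ge l+2}\frac{\|\Pi_jY\Pi_j\|}{y_{j-1}-y_l}\,\|W\Pi'_l\|\le4\Psi\|W\Pi'_l\|\le\tfrac12\|W\Pi'_l\|.
\]
Hence $\|W\Pi'_l\|\le2\|W\Pi_{l+1}\|$, and so $\Psi(S',Y)\le8\Psi$. As $D(S')^{-1}\preceq\sum_l\Pi'_l/y_l$, this gives $\|WD(S')^{-1}W\|\le8\Psi$. Therefore
\begin{equation}\label{stab}
YD(S')^{-1}Y\preceq8\Psi\,Y .
\end{equation}

Now let $\varphi(\tau)=\tr f(S')$, so that $\varphi'=\tr(f'(S')Y)\ge0$. In an eigenbasis of $S'$ we have $\varphi''=\sum_{i,j}g(\lambda_i,\lambda_j)Y_{ij}^2$, where $g$ is the divided difference of $f'$. For $x\ge y$,
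\[
g(x,y)\le f''(x),\qquad (x-y)g(x,y)\le f'(x),\qquad D(y)\le D(x)+x-y .
\]
Together these give $g(x,y)\le(a+2)f'(x)/D(y)$. By (\ref{stab}),
\[
0\le\varphi''\le2(a+2)\tr\big(f'(S')YD(S')^{-1}Y\big)\le16(a+2)\Psi\,\varphi' .
\]
Thus $\varphi'\le e\varphi'(0)$ on $[-1,1]$, and Taylor's formula finishes the proof.
\end{proof}

\begin{theorem}\label{conc}
Let $Y_1,\dots,Y_n$ be independent copies of a matrix $Y$ with compression constants $N_2$ and $N_z$, where $z\ge2$. Put $\kappa=\sup_{|u|=1}\|u^TYu\|_2$.
\begin{itemize}
\item[(a)] For every $t>0$ there is a random set $B$ of indices such that
\[
\E\lambda^+\Big(\sum_{i\notin B}\eps_iY_i\Big)\lesssim t+\frac{n\kappa N_2}t .
\]
The set is built sequentially, and given the past each index enters it with probability at most $(CN_z/t)^z$.
\item[(b)] We have $\E\big\|\sum_i(Y_i-\E Y)\big\|\lesssim\sqrt{n\kappa N_2}+n^{1/z}N_z$.
\end{itemize}
\end{theorem}
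\begin{proof}
Take $a=2/\gamma$ and $h=t/\log(em)$. Define the number $\Phi(S)$ by
\[
\tr f\big(S-\Phi(S)I\big)=mf(-t).
\]
Then $\Phi(0)=t$. Since $f(\lambda_{\max}(S)-\Phi(S))\le m$, we also have $\lambda_{\max}(S)\le\Phi(S)+t$.

Consider one step from a fixed $S$, shifted so that $\Phi(S)=0$. Put
\[
F=\tr f'(S),\qquad w=\tr(f'(S)Y)/F,\qquad \Xi=\Psi(S,Y)+w/h .
\]
The variable $w$ is a convex combination of forms $u^TYu$ with $|u|=1$. So $\|w\|_2\le\kappa$, and (\ref{comp}) with $s=1$ gives $\|w\|_q\lesssim N_q/\log(em)$. The rank of $\Pi_l(S)$ is at most $mf(-t)/f(-y_l)\le m(2y_l/t)^a$. Hence, for $q\in\{2,z\}$,
\begin{equation}\label{xi}
\|\Xi\|_q\lesssim\frac{N_q}t+N_q\sum_{l\ge0}\frac1{y_l}\Big[\min\Big(1,\frac{4y_l^2}{t^2}\Big)+\frac1{\log(em)}\Big]\lesssim\frac{N_q}t .
\end{equation}

Suppose that $\Xi\le c_1$, and let $v=\eps w+C_1\Xi w$, where $c_1$ is small and $C_1c_1\le1$. Then $|v|\le2w\le2\Xi h\le h$, so $\Psi(S-vI,Y)\le2\Xi$. Since $(\log f')'\le(a+1)/h$, a shift by at most $|v|$ changes $f'$ by a factor $1+O(\Xi)$. Lemma \ref{step}, applied at $S-vI$, now gives
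\[
\tr f(S-vI+\eps Y)\le\tr f(S)+F\,(-v+\eps w+C\Xi w),
\]
with $C$ independent of $C_1$. Choosing $C_1=C$, we conclude that
\begin{equation}\label{incr}
\Phi(S+\eps Y)\le\Phi(S)+\eps w+C_1\Xi w\quad\text{whenever }\Xi\le c_1 .
\end{equation}

Add the terms $\eps_iY_i$ one at a time, computing $w_i$ and $\Xi_i$ from $Y_i$ and the current sum. If $\Xi_i>c_1$, skip the term and put $i$ in $B$. By (\ref{xi}) this has the stated probability. The decision does not depend on $\eps_i$, so the accepted terms $\eps_iw_i$ form a martingale with $L_2$ norm at most $\kappa\sqrt n$. Also $\E\,\Xi_iw_i\lesssim\kappa N_2/t$. Summing (\ref{incr}), the expectation in (a) is at most $2t+\kappa\sqrt n+Cn\kappa N_2/t$. This proves (a), because $\kappa\sqrt n\le t+n\kappa^2/t$ and $\kappa\le2N_2$.

For (b), take $t=\sqrt{n\kappa N_2}+Cn^{1/z}N_z$, so that $\PP(i\in B)\le1/n$. H\"older's inequality and $\|Y\|_z\le2N_z$ give $\E\sum_{i\in B}\|Y_i\|\le2n^{1/z}N_z$. By symmetrization, the left side of (b) is at most $4\E\lambda^+(\sum_i\eps_iY_i)$.
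\end{proof}

When more terms are skipped we need the following bound. It is a block version of the estimate for sparse combinations in \cite{alpt}, and the proof follows their decoupling argument.

\begin{prop}\label{sparse}
Let $X_1,\dots,X_n$ be independent $m\times d$ matrices with $\|X_i\|^2\le R$. Assume that $\|u^TX_iv\|_q\le Lq$ for all unit vectors $u,v$ and all $q\ge2$. For $1\le J\le n$, let $A^2=\max_{|E|\le J}\|\sum_{i\in E}X_iX_i^T\|$. Then
\[
\|A\|_4\lesssim\sqrt R+\sqrt J\,\big(d+\log(en/J)\big).
\]
\end{prop}
\begin{proof}
We have $A=\max|\sum_iX_iw_i|$ over $w_i\in\R^d$ with $\sum_i|w_i|^2\le1$ and at most $J$ of them nonzero. Take a maximizer and sort its support by decreasing $|w_i|$. Cut the support into consecutive sets $E_0,E_1,\dots$ of sizes $2^l\le J$, the last possibly smaller. Then $|w_i|\le2^{-l/2}$ on $E_l$. For a uniformly random set of indices $T$,
\[
A^2=\sum_i|X_iw_i|^2+8\,\E_T\sum_l\sum_{i\in E_l\cap T}\langle X_iw_i,v_{l,T}\rangle ,
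\]
where
\[
v_{l,T}=\sum_{j\in(E_0\cup\dots\cup E_{l-1})\setminus T}X_jw_j+\frac12\sum_{j\in E_l\setminus T}X_jw_j,\qquad |v_{l,T}|\le A .
\]
Let $M_{l,T}$ be the maximum of $\sum_{i\in E}|X_i^Tv|$ over sets $E\subset T$ of size at most $2^l$ and unit vectors $v$ spanned by the columns of at most $2^{l+1}$ matrices $X_j$, $j\notin T$. The identity above gives $A\le\sqrt R+8\E_T\sum_l2^{-l/2}M_{l,T}$.

Condition on $T$ and on the $X_j$ with $j\notin T$. Take a $\frac12$-net of the unit sphere of each span, and of $\R^d$ for each $i\in E$. Then $M_{l,T}$ is at most four times the maximum of $\exp(C2^l(d+\log(en/2^l)))$ sums of the form $\sum_{i\in E}|v^TX_i\omega_i|$. Each such sum $\zeta$ satisfies $\E e^{c\zeta}\le2^{2^l}$. Hence $\|M_{l,T}\|_4\lesssim2^l(d+\log(en/2^l))$, and we sum over $l$.
\end{proof}

\section{Matrix Group Symmetry}
Let $\K$ be a compact group of orthogonal $p\times p$ matrices, and let
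\[
\F(\K)=\{\Sigma\succ0:\ U\Sigma U^T=\Sigma\ \text{ for all }U\in\K\}.
\]
Decompose $\R^p$ into real irreducible representations. Let the distinct ones have dimensions $d_1\le d_2\le\dots$ and multiplicities $m_1,m_2,\dots$, and put $M=\sum_jm_j$. In a suitable orthonormal basis, a vector $x$ is a list of $m_j\times d_j$ blocks, and $\K$ multiplies each block on the right by orthogonal matrices. Thus $\F(\K)$ contains all matrices
\begin{equation}\label{blocks}
\bigoplus_jA_j\otimes I_{d_j},\qquad A_j\succ0\ \text{ of size }m_j .
\end{equation}
Conversely, in another fixed orthonormal basis every element of $\F(\K)$ has the form (\ref{blocks}) with $(m_j,d_j)$ replaced by $(\beta_jm_j,d_j/\beta_j)$. Here $\beta_j$ is $1$, $2$ or $4$, according as the representation is of real, complex or quaternion type \cite{andersson}, \cite[Thm.~1]{gikm}. This replacement changes our rates only by constant factors. We use the first form for lower bounds and, keeping the same letters, the second for upper bounds.

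\begin{definition}
For $0<\alpha\le2$, the class $\mathcal P_\alpha(\K,L)$ consists of the centered distributions with covariance $\Sigma\in\F(\K)$ such that
\begin{equation}\label{tail}
\|v^Tx\|_q\le Lq^{1/\alpha}(v^T\Sigma v)^{1/2}\quad\text{for all }v\in\R^p,\ q\ge2 .
\end{equation}
\end{definition}

The case $\alpha=2$ is sub-Gaussian and $\alpha=1$ is sub-exponential. The error of an estimate $Q\succeq0$ is
\[
\operatorname{err}(Q)=\|\Sigma^{-1/2}Q\Sigma^{-1/2}-I\| .
\]
Averaging $Q$ over $\K$ does not increase it. We observe $n$ independent measurements, after an adversary has inspected them and replaced at most $\eta n$. Let $\mathcal R(n,\delta,\eta)$ be the infimum of the errors that an estimator can guarantee with probability $1-\delta$, for every distribution in the class and every adversary.

\begin{theorem}\label{main}
Let $0<\alpha\le2$ and $L\ge L_0(\alpha)$, and let $N$ be given by (\ref{N}). For every $\K$, $n\ge1$, $0<\delta\le1/4$ and $0\le\eta\le1/2$,
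\begin{equation}\label{rate}
\mathcal R(n,\delta,\eta)\asymp\min\Bigg\{1,\ \sqrt{\frac{N+\log(1/\delta)}n}+\frac{\eta\,\ell^{2/\alpha}}{\min(\ell,d_1)}\Bigg\},
\qquad \ell=2+\log\frac1\eta ,
\end{equation}
where the last term is zero for $\eta=0$. The upper bound holds for every $L$. The lower bound holds even if the distribution itself is required to be $\K$-invariant.
\end{theorem}

The proof takes the next three subsections.

\subsection{A single block}
Let $X$ be an $m\times d$ block of $\Sigma^{-1/2}x$, and let $Y=XX^T/d$. Then $\E Y=I$.

Suppose that $y\in\R^b$ has identity covariance and satisfies (\ref{tail}). For $\omega$ uniform on the unit sphere of $\R^b$ we have $\|\omega_1^2\|_q\asymp q/(q+b)$. Averaging $\E|\omega^Ty|^{2q}$ over $\omega$ therefore gives
\begin{equation}\label{radial}
\big\||y|^2\big\|_q\lesssim q^{2/\alpha-1}(q+b).
\end{equation}
In particular,
\begin{equation}\label{kappa}
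\kappa_q:=\sup_{|u|=1}\|u^TYu\|_q\lesssim\frac{q^{2/\alpha}}{\min(q,d)} .
\end{equation}
Put $k(s)=s/\min(s,d)^{1-\theta}$ and $N_0=k(m)+\log(em)$.

\begin{prop}\label{block}
For $n\ge2N_0$ there is a set $\mathcal G$ of matrices such that $Y^\circ=Y\one\{Y\in\mathcal G\}$ satisfies
\[
\PP(Y\notin\mathcal G)\le\frac{N_0}n,\qquad \E\Big\|\sum_{i=1}^n\eps_iY_i^\circ\Big\|\lesssim\sqrt{nN_0}.
\]
\end{prop}
\begin{proof}
Put $t=C_0\sqrt{nN_0}$ with $C_0$ large.

\emph{The case $1\le\alpha\le2$.} If $\Pi$ has rank $s$, we may view $\Pi X$ as an $s\times d$ matrix. Take a $\frac12$-net of the sphere on its shorter side, with at most $5^{\min(s,d)}$ points. Apply (\ref{radial}) to the image of each point, with exponent $q+\min(s,d)$. For $2\le q\le d+8$ this yields
\[
\|\Pi Y\Pi\|_q\lesssim\frac{\max(s,d)}d\big(q+\min(s,d)\big)^\theta\lesssim k(s)+q^\theta .
\]
Let $z=8+\min(d,\log n)$. If $\theta=0$, then $k(s)\le1+s/d$, so (\ref{comp}) holds with $\gamma=1$ and $N_2,N_z\lesssim N_0$. If $\theta>0$, then $k(s)\le k(m)(s/m)^\theta$, so it holds with $\gamma=\theta$ and $N_q\lesssim k(m)+q^\theta\log(em)$. In this case $m^\theta\le N_0\le n$, which gives $N_z\lesssim N_0+\log^2(en)$. In both cases
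\[
N_2\lesssim N_0,\qquad N_z\lesssim N_0^{3/4}n^{1/4}.
\]

Let $\mathcal G=\{\|Y\|\le t\}$. The probability bound follows from $\|Y\|_2\lesssim N_0$. The matrix $Y^\circ$ has the same compression constants as $Y$, so we apply Theorem \ref{conc}(a) to it. The accepted terms contribute $O(t)$. For large $C_0$, each index is skipped with conditional probability at most $\pi=e^{-z}(N_0/n)^2$. With $J=\lceil n\pi\rceil$, comparison with a binomial variable gives $\|\,|B|\,\|_2\lesssim J$. The skipped terms satisfy
\[
\Big\|\sum_{i\in B}\eps_iY_i^\circ\Big\|\le\Big(1+\frac{|B|}J\Big)V,\qquad V=\max_{|E|\le J}\Big\|\sum_{i\in E}Y_i^\circ\Big\| .
\]
If $J=1$, then $V\le t$. Otherwise $n\pi>1$, which forces $z=8+d$ and $J\le2n\pi$. Proposition \ref{sparse} with $R=td$ then gives
\[
\|V\|_2\lesssim t+N_0e^{-d}\,\frac{N_0}n\Big(d+\log\frac n{N_0}\Big)^2\lesssim t .
\]
By the Cauchy--Schwarz inequality the skipped terms also contribute $O(t)$. So $\E\lambda^+(\sum_i\eps_iY_i^\circ)\lesssim t$, and the bound on the norm follows by symmetry of the signs.

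\emph{The case $\alpha<1$.} Now $N_0\asymp m$, and we use Tikhomirov's theorem \cite{tikhomirov} in the following form. Let $\zeta_1,\dots,\zeta_n\in\R^m$, $n\ge2m$, be i.i.d., centered and isotropic, with marginal moments of some order $q>4$ bounded by a constant. Then, with probability at least $1-1/m$,
\[
\Big\|\sum_i(\zeta_i\zeta_i^T-I)\Big\|\lesssim\max_i|\zeta_i|^2+\sqrt{nm}.
\]
Let $\mathcal G=\{\tr Y\le t\}$. Since $\|\tr Y\|_2\le\kappa_2m$, the probability bound holds and $I/2\preceq\E Y^\circ\preceq I$. Diagonalize $Y^\circ=\sum_a\lambda_av_av_a^T$, and let $\zeta=\sum_a\pm\sqrt{\lambda_a}\,v_a$ with independent signs. Then $|\zeta|^2\le t$ and $\E[\zeta\zeta^T\mid Y]=Y^\circ$. The marginal moments of $\zeta$ are bounded by Khintchine's inequality.

After whitening, the theorem shows that $Z=\|\sum_i(\zeta_i\zeta_i^T-\E Y^\circ)\|$ has median $O(t)$; for $m=1$ use Chebyshev's inequality. The variance bound for suprema of bounded empirical processes \cite[Ch.~11]{blm} gives $\operatorname{Var}Z\lesssim n+t\,\E Z$. Hence $\E Z\lesssim t$. By Jensen's inequality and desymmetrization, $\E\|\sum_i\eps_iY_i^\circ\|\le2\E Z+\sqrt n\lesssim t$.
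\end{proof}

\subsection{The upper bound}
We use trimmed means, analyzed as in \cite{lm,ores}. Put $\nu=N+\log(1/\delta)$ and $J=\lceil\eta n+C_2\nu\rceil$ with $C_2$ large. The estimate $Q=0$ has error one. So we may assume that the right side of (\ref{rate}) is below a small constant, and then $J/n$ is small too.

Fix a block and form the matrices $Y_i=X_iX_i^T/d$ from the observed data. Let $nT(u)$ be the sum of the $n-2J$ smallest numbers among the $u^TY_iu$. We claim that with probability at least $1-\delta/M$
\begin{equation}\label{claim}
|T(u)-u^TAu|\le\epsilon\,u^TAu\quad\text{for all }u ,
\end{equation}
where $A$ is the corresponding matrix in (\ref{blocks}) and $\epsilon\le1/2$ is a constant multiple of the rate. The estimator returns, for each block, any positive definite matrix that satisfies (\ref{claim}) in place of $A$. Its error is then at most $4\epsilon$ with probability $1-\delta$.

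The claim is unchanged by whitening, so take $A=I$ and $|u|=1$. Let $g_{u,i}=u^TY_i^\circ u$, computed from the uncorrupted data. By Proposition \ref{block} and a binomial tail bound, with probability $1-e^{-3\nu}$ the observed matrices differ from the $Y_i^\circ$ in at most $J$ places. Set $q=2$ if $\eta n\le\nu$ and $q=\ell$ otherwise, and let
\[
\Lambda=C_3\Big(\kappa_q(n/J)^{1/q}+\sqrt{n\nu}/J\Big).
\]
Then $\PP(g_{u,i}>\Lambda)\le J/(C_3^2n)$.

Let $\chi$ be a Lipschitz function with values in $[0,b]$, with $\chi(0)=0$ and $\E\chi(g_{u,i})^2\le\sigma^2$ for all $u$. Talagrand's inequality, the contraction principle \cite[Ch.~11--12]{blm} and Proposition \ref{block} give, with probability $1-e^{-3\nu}$,
\begin{equation}\label{tal}
\sup_u\Big|\sum_i\big(\chi(g_{u,i})-\E\chi(g_{u,i})\big)\Big|\lesssim(\operatorname{Lip}\chi+\sigma)\sqrt{n\nu}+b\nu .
\end{equation}
First take $\chi(x)=\min(1,(x/\Lambda-1)_+)$. For large $C_2$ and $C_3$ we get $\sum_i\chi(g_{u,i})\le J$ for every $u$. Thus at most $2J$ observed values exceed $2\Lambda$, and
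\[
\Big|nT(u)-\sum_i\min(g_{u,i},2\Lambda)\Big|\le6J\Lambda .
\]
Next take $\chi(x)=\min(x,2\Lambda)$, for which $\sigma\le\kappa_2\lesssim1$. By H\"older's inequality,
\[
0\le1-\E\chi(g_{u,i})\le\kappa_2\sqrt{N_0/n}+\kappa_q(J/n)^{1-1/q}.
\]
Combining these bounds with (\ref{tal}),
\[
\sup_u|T(u)-1|\lesssim\sqrt{\nu/n}+\kappa_q(J/n)^{1-1/q}.
\]
If $\eta n\le\nu$, the last term is $O(\sqrt{\nu/n})$. Otherwise $J\lesssim\eta n$ and it is $O(\kappa_\ell\eta)$. Now (\ref{kappa}) proves (\ref{claim}), since $3e^{-3\nu}\le\delta/M$.

\subsection{The lower bound}\label{lower}
We use a standard testing argument. Let $P_0,\dots,P_H$ have covariances between $I/2$ and $2I$, at pairwise spectral distance at least $\epsilon/2$. Suppose that
\begin{equation}\label{test}
n\operatorname{KL}(P_a\|P_0)<\tfrac13\log(H/\delta)\quad\text{for all }a .
\end{equation}
Then no estimator has error below $\epsilon/8$ with probability $1-\delta$ under each of them. Indeed, the success events would be disjoint. For some $a\ge1$, the $a$-th event would have probability at most $\delta/H$ under $P_0$ and at least $3/4$ under $P_a$, which contradicts (\ref{test}).

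In the three constructions below, all coordinates that are not mentioned are independent standard Gaussians. Each law is invariant under right rotations of its blocks, and hence under $\K$.

\emph{Measurements of low rank.} Fix a block and let $r=\lceil\min(m,d)^{1-\theta}\rceil$. Let $Z$ be an $m\times r$ matrix with independent $\mathcal N(0,I+\epsilon uu^T)$ columns, where $\epsilon\le1/2$ and $u$ is zero or a unit vector. Let $O$ be an independent, uniformly distributed $r\times d$ matrix with orthonormal rows. Put
\[
Z^\circ=Z\one\{\|Z\|\le C_4\sqrt m\},\qquad X=\sqrt{d/r}\;Z^\circ O .
\]
The covariance of $X$ is $A_u\otimes I_d$, where $A_u=\E Z^\circ Z^{\circ T}/r$.

We check the tails. Let $\|B\|_F=1$. Given $O$, the variable $\langle ZO,B\rangle$ is Gaussian. Given $Z^\circ$, we use that $\sqrt d\,O$ is sub-Gaussian with an absolute constant. These two facts give
\[
\|\langle X,B\rangle\|_q^2\lesssim q\min\Big\{\Big\|\frac dr\|BO^T\|_F^2\Big\|_{q/2},\ \Big\|\frac1r\|B^TZ^\circ\|_F^2\Big\|_{q/2}\Big\}.
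\]
By convexity it suffices to bound the two terms for $B$ of rank one. They are then $O(1+\min(q,d)/r)$ and $O(1+\min(q,m)/r)$. Since $\min(q,m,d)\le q^\theta r$, we get $\|\langle X,B\rangle\|_q^2\lesssim q^{1+\theta}\le q^{2/\alpha}$.

Next we check that the truncation is harmless. For a unit vector $v$, the variable $r^{-1}|Z^Tv|^2\one\{\|Z\|>C_4\sqrt m\}$ has $L_2$ norm $O(e^{-cC_4^2m})$. The score of $Z$ with respect to $\epsilon$ has $L_2$ norm at most $\sqrt r\le\sqrt m$. So for large $C_4$ both the mean of this variable and its derivative in $\epsilon$ are at most $1/10$ in absolute value. Therefore
\[
0.9\,I\preceq A_0\preceq I,\qquad\|A_u-A_0-\epsilon uu^T\|\le\epsilon/10 .
\]
Take $u=0$ together with $H$ unit vectors whose inner products are at most $1/2$ in absolute value, where $\log(4H)\gtrsim m$. By data processing, each divergence in (\ref{test}) is at most $r\epsilon^2/4$. Hence $\mathcal R\gtrsim\min(1,\sqrt{m/(rn)})$.

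\emph{Random row variances.} Multiply the $M$ rows of the Gaussian blocks by independent factors $\sqrt{\xi_a}$, where $\xi_a\in\{1,2\}$. Under $P_0$ all $\xi_a$ are uniform. Under $P_a$ we change only $\PP(\xi_a=2)$, to $1/2+\epsilon$ with $\epsilon\le1/4$. These laws are sub-Gaussian, their covariances are $\epsilon$-separated, and the divergences are at most $4\epsilon^2$. Hence $\mathcal R\gtrsim\min(1,\sqrt{\log(M/\delta)/n})$.

\emph{Outliers.} Let one row of the first block be $\xi\sqrt{d_1}\,\omega$, where $\omega$ is uniform on the unit sphere. Under $P_0$ let $\xi=1$. Under $P_1$ let $\xi^2=1+\Delta$ with probability $\eta/4$ and $\xi=1$ otherwise, where
\[
\Delta=\min\big\{\ell^{2/\alpha}/\min(\ell,d_1),\ 1/\eta\big\}.
\]
The squared $L_q$ norm of a unit marginal of this row is $O((1+\Delta e^{-2\ell/q})\min(q,d_1))$. Moreover,
\[
\Delta e^{-2\ell/q}\min(q,d_1)\le\ell^{2/\alpha}e^{-2\ell/q}\max(1,q/\ell)\lesssim q^{2/\alpha},
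\]
so both laws are in the class. Their covariances differ by $\eta\Delta/4$. Under $P_1$, with probability at least $3/4$, at most $\eta n$ measurements have $\xi>1$. The adversary can then rescale them and obtain the coupled sample from $P_0$. An estimator that succeeds under $P_0$ therefore lands near the wrong covariance with probability at least $1/2$. Hence $\mathcal R\gtrsim\eta\Delta$.

The three bounds together complete the proof of Theorem \ref{main}.\hfill$\square$

\section{Examples and Applications}
We compare $N$ with its Gaussian counterpart
\[
N_G=\max_j\frac{m_j+\log j}{d_j}.
\]
For Gaussian data the optimal error at constant confidence is of order $\min(1,\sqrt{N_G/n})$. The upper bound follows from the usual Wishart estimate in each block. For the lower bound, apply (\ref{test}) to rank-one perturbations, first within block $j$ and then one in each of the first $j$ blocks.

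\subsection{Circulant}
For the cyclic shifts all multiplicities equal one. Thus $N\asymp N_G\asymp\log(ep)$ for every $\alpha$, and heavy tails do not change the order of the sample size.

This is a consequence of commutativity. Let any finite group of order $p$ act on itself by shifts, and let $d_{\max}$ be the largest dimension of its irreducible representations. Then $m_j=d_j/\beta_j$, so
\[
N\asymp d_{\max}^{\,\theta}+\log(ep),\qquad N_G\lesssim\log(ep).
\]
For the affine group of a finite field, $d_{\max}\asymp\sqrt p$. Every $\alpha<2$ then turns a logarithmic sample size into a power of $p$.

\subsection{Persymmetric, proper complex and proper quaternion}
In the remaining examples of \cite{sw} there are at most two blocks and $d_j\le4$. Hence $N\asymp N_G\asymp p$ for every $\alpha$. These symmetries can change only the constant factor in the sample size.

\subsection{Uncorrelated snapshots}
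Let a measurement consist of $d$ snapshots of $m$ channels, and let $\K$ permute the snapshots and change their signs. Then $\F(\K)=\{A\otimes I_d\}$, so the snapshots are uncorrelated and share a covariance. Take $m=d=\sqrt p$. The number of measurements needed for a small error $\epsilon$ is $\epsilon^{-2}$ times the following quantity.
\begin{center}
\begin{tabular}{c|c|c|c}
Gaussian & $\alpha=2$ & $1<\alpha<2$ & $\alpha\le1$\\\hline
$1$ & $\log(ep)$ & $p^{1/\alpha-1/2}$ & $\sqrt p$
\end{tabular}
\end{center}
For $\alpha\le1$, this is the order needed when only one snapshot of each measurement is kept.

The other snapshots still help against outliers. For $d\ge\ell$ they divide the outlier term in (\ref{rate}) by $\ell$. In the sub-Gaussian case this term drops from $\eta\log(1/\eta)$ to $\eta$.

\section{The Replicated Sample Covariance}
The estimator in Theorem \ref{main} solves a convex feasibility problem with infinitely many constraints, and we do not claim that it runs in polynomial time. In two important cases without outliers it can be replaced by the estimator of \cite{sc,sw},
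\[
\widehat\Sigma_\K=\frac1n\sum_{i=1}^n\int_\K(Ux_i)(Ux_i)^T\,dU ,
\]
where $dU$ is the Haar probability measure. This matrix is the $\K$-average of $\bigoplus_j\bar Y_j\otimes I_{d_j}$, where $\bar Y_j$ is the sample mean of $XX^T/d_j$ in block $j$. So after whitening it suffices to bound $\max_j\|\bar Y_j-I\|$.

\subsection{Sub-Gaussian distributions}
\begin{prop}
Let $\alpha=2$, $\nu=N+\log(1/\delta)$ and $n\ge C\nu$. Then $\operatorname{err}(\widehat\Sigma_\K)\lesssim\sqrt{\nu/n}$ with probability at least $1-2\delta$.
\end{prop}
\begin{proof}
By (\ref{claim}), it remains to bound the trimmed terms in each block, that is, $\max_{|E|=2J}\|\sum_{i\in E}Y_i\|$ with $J\asymp\nu$. For fixed $E$, the blocks $X_i$, $i\in E$, placed side by side form a sub-Gaussian $m\times2Jd$ matrix. By a net argument, its squared norm is $O(m+Jd+x)$ with probability $1-e^{-x}$. Take $x=CJ\log(en/J)$ and a union bound over $E$ and over the blocks. The maximum is then $O(m/d+J\log(en/J))=O(\sqrt{n\nu})$.
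\end{proof}

\subsection{Log-concave distributions}
Log-concave laws include the uniform distributions on convex bodies. In general they satisfy (\ref{tail}) only with $\alpha=1$, where Theorem \ref{main} allows no gain. We use two facts about a log-concave vector $y\in\R^b$ with zero mean and identity covariance.
\begin{itemize}
\item The thin-shell theorem \cite{kl}: $\operatorname{Var}|y|^2\le Cb$.
\item The Poincar\'e inequality \cite{klartag}: $\operatorname{Var}g(y)\le C\log(eb)\,\E|\nabla g(y)|^2$. It passes to independent copies with the same constant, and it implies $\|g-\E g\|_q\lesssim q\sqrt{\log(eb)}$ for $1$-Lipschitz $g$.
\end{itemize}

\begin{theorem}
Let $x$ be centered and log-concave, with covariance in $\F(\K)$. If $n\ge N_G+\log^{28}(ep)$, then
\[
\E\operatorname{err}(\widehat\Sigma_\K)\le C\sqrt{N_G/n},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
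Put $\lambda=2+\log(np)$. The assumption on $n$ gives $\lambda^{14}\lesssim\sqrt n$.

\emph{A rough bound.} Let $X$ be an isotropic log-concave $a\times b$ matrix with $a\le b$ and $ab\le p$, and let $Y=XX^T/b$. We use the symmetrization argument of \cite{ht}. Let $W=Y-Y'$, where $Y'$ is an independent copy, and let $r\in[\lambda,\lambda+2]$ be an odd integer. Then $\E W^r=0$. The Poincar\'e inequality, applied to each entry of $W^r$, gives
\[
\E\tr W^{2r}\lesssim\lambda r^2\,\E\tr(W^{2r-2}\Gamma),\qquad\Gamma=\sum_k(\partial_kW)^2,
\]
where the derivatives are taken in the entries of $X$ and $X'$. A direct computation gives $\sum_k(\partial_kY)^2=((a+2)Y+(\tr Y)I)/b$. Hence $\|\Gamma\|\le4(a/b)(\|Y\|+\|Y'\|)$. By the inequalities of Jensen and H\"older, $\rho=\|Y-I\|_{2r}$ satisfies $\rho^2\lesssim\lambda^3(a/b)(1+\rho)$. So $\rho\lesssim\lambda^3\sqrt{a/b}$.

Return to a whitened $m\times d$ block, and let $\Pi$ have rank $s$. Apply this bound to $\Pi X$ if $s\le d$, and to its transpose otherwise. In both cases
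\begin{equation}\label{rough}
\|\Pi(Y-I)\Pi\|_{2\lambda}\lesssim s/d+\lambda^3\sqrt{s/d}.
\end{equation}

\emph{Blocks with $m/d\ge\lambda^7$.} By (\ref{rough}), $\|\Pi Y\Pi\|_\lambda\lesssim s/d+\lambda^6$. So (\ref{comp}) holds with $\gamma=1$ and $N_2,N_\lambda\lesssim m/d$. Also $\kappa\lesssim1$ and $n\gtrsim m/d$. Theorem \ref{conc}(b) with $z=\lambda$ gives $\E\|\bar Y-I\|\lesssim\sqrt{m/(nd)}$.

Let $g=\|\bar Y^{1/2}-I\|$. It is an $(nd)^{-1/2}$-Lipschitz function of the data, and $g\le\|\bar Y-I\|\le2g+g^2$. Since $m\ge\lambda^7$,
\[
\|g\|_{2\lambda}\lesssim\frac{\sqrt m+\lambda^{3/2}}{\sqrt{nd}}\lesssim\sqrt{N_G/n}\le1 .
\]
There are at most $p\le e^\lambda$ blocks, so their maximum obeys the same bound.

\emph{The remaining blocks.} Let $Z$ be the direct sum of their matrices $Y_j-I$. By (\ref{rough}), $\|Z\|_3\lesssim\lambda^4\sqrt{N_G}$. Let $G=\bigoplus_jG_j$ be a centered Gaussian matrix with the same covariance as $Z$. The thin-shell theorem gives $\operatorname{Var}(u^TG_ju)\lesssim1/d_j$ for unit $u$. By a net argument, $\|G_j\|\lesssim\sqrt{(m_j+x)/d_j}$ with probability $1-e^{-x}$. A union bound over $j$ gives $\|G\|_3\lesssim\sqrt{N_G}$.

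Now use Lindeberg's replacement method with
\[
F(S)=\tau^{-1}\log\tr(e^{\tau S}+e^{-\tau S}).
\]
This function differs from $\|S\|$ by at most $\lambda/\tau$. By Duhamel's formula and H\"older's inequality, its third derivative in direction $Z$ is at most $6\tau^2\|Z\|^3$ in absolute value. Replacing the $Z_i$ by copies of $G$ one at a time,
\[
\E\Big\|\sum_iZ_i\Big\|\lesssim\sqrt{nN_G}+\lambda/\tau+n\tau^2\lambda^{12}N_G^{3/2}.
\]
For $\tau=\lambda/\sqrt{nN_G}$ the right side is $O((\sqrt n+\lambda^{14})\sqrt{N_G})=O(\sqrt{nN_G})$.
\end{proof}

The rate is optimal, since Gaussian laws are log-concave. We have not optimized the exponent $28$, and our proof does not settle whether the polylogarithmic term can be dropped.

\end{document}
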